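# Sampling Bounded Streams of Diracs with a Fixed, Piecewise Smooth Kernel of Compact Support: Only Kernels of Strang–Fix Type Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an acquisition device is given and that only its sampling clock can be chosen. We ask when a fast enough clock determines every infinite stream of Diracs with bounded amplitudes and at most $K$ Diracs per unit interval. We answer this question for bounded, piecewise smooth kernels that have compact support or tails made of finitely many decaying modes. Recovery is possible for every $K$ and all sufficiently small sampling periods if and only if no modulated periodization of the kernel is an exponential spline. Thus a Gaussian or a sinc truncated to any interval always succeeds, and the only obstruction is a condition of Strang–Fix type. When recovery succeeds, it is stable in a local weak norm and the influence of distant samples decays exponentially. No separation, positivity or quiet intervals are assumed.

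The proof rests on a rigidity theorem: a bounded stream with finite local rate of innovation, whose spectrum has $O(r)$ points in $[-r,r]$, is a finite sum of modulated periodic streams. We also show that a stable, strictly proper circuit with $N$ arbitrarily placed poles handles $K$ Diracs per unit interval, at high enough rates, exactly when $N\ge 2K$. The sampling rates that we obtain are not explicit.

## I. Introduction

A stream of Diracs $x(t)=\sum_k a_k\delta(t-t_k)$ enters a device with impulse response $h(t)$, and we record

$$y_l=(h*x)(lT)=\sum_k a_k\,h(lT-t_k),\qquad l\in\mathbb Z. \tag{1}$$

Vetterli, Marziliano and Blu [18] showed that finitely many Diracs can be recovered exactly when $h$ is a sinc or a Gaussian. Dragotti, Vetterli and Blu [5] then asked which kernels permit exact recovery, and stressed that the device is normally imposed on the user. They treated infinite streams with three realizable families: kernels satisfying the Strang–Fix conditions, kernels reproducing exponentials, and circuits whose poles are in arithmetic progression. Their streams must be sparse enough to leave quiet intervals in the samples.

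Later work has added further sufficient conditions. Tur, Eldar and Friedman [16] designed other compactly supported kernels for bursty streams. Urigüen, Blu and Dragotti [17] handled arbitrary kernels through approximate reproduction of exponentials. Michaeli and Eldar [14] gave a general algorithm under the hypothesis that the samples determine the signal stably. Convex methods give exact recovery for particular kernels when the Diracs are separated [4] or positive [6]. None of these results decides which devices work.

In this paper we give a necessary and sufficient condition, for piecewise smooth kernels with compact support or with the tails of a stable circuit. The device is fixed and only $T$ varies. This is the oversampling setup of [5, Section VII]; elsewhere in [5] the kernel is dilated together with $T$.

With a fixed device, the reproduction property becomes a liability. If $\sum_l h(t-l)=1$, then $\sum_l\delta(t-l)$ and $\sum_l\delta(t-l-\frac12)$ produce the same output, and no clock can tell them apart. We prove that a suitable extension of this example is the *only* obstruction. Every other kernel in our class determines all bounded streams of any prescribed local rate of innovation, once $T$ is small enough.

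The main difficulty is to exclude invisible streams that are not periodic. This leads to Dirac streams with a discrete spectrum, or crystalline measures. Periodic structure is known in the following cases.

- The amplitudes take finitely many values, and the total variation of the Fourier transform grows linearly (Meyer [13]). Kolountzakis and Lagarias [8] used this to describe tilings of the line. Favorov [7] treated separated supports with amplitudes bounded away from zero.
- Both the support and the spectrum have a minimum separation (Lev and Olevskii [11]; Lev and Reti [12] for distributions).
- The spectrum has finite density and the support lies in a Meyer set (Baake, Strungaru and Terauds [2]).

In our problem the amplitudes can be arbitrarily small, the Diracs can collide, and the spectrum need not be separated. We prove rigidity for bounded streams from density assumptions alone. Some restriction on the spectrum is necessary, by the examples of Kurasov and Sarnak [9].

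The paper is organized as follows. Section II introduces the signals and the kernels. Section III proves the rigidity theorem, and Section IV deduces the characterization of kernels. Section V gives the exact number of Diracs for finite streams and for circuits. Noise is considered in Section VI, and we conclude in Section VII.

## II. On Streams and Kernels

Signals and kernels may be complex. We write $\partial=d/dt$ and $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. We denote the Dirac at $\lambda$ by $\delta_\lambda$ and the delay by $a$ by $\tau_a$.

### A. Streams with Finite Local Rate of Innovation

Let $X_K$ be the set of signals $\sum_k a_k\delta_{t_k}$ with $\sup_k|a_k|<\infty$ and at most $K$ Diracs in every open interval of length one. The unit of time is arbitrary.

Colliding Diracs can converge to differentiated Diracs, so we need a larger class. A *stream* is a distribution

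$$\mu=\sum_{\lambda}p_\lambda(\partial)\delta_\lambda ,$$

where $\lambda$ runs over a locally finite set and the $p_\lambda$ are nonzero polynomials. The *weight* of $\lambda$ is $1+\deg p_\lambda$. We call $\mu$ an *$n$-stream* if every open interval of length one carries total weight at most $n$. Its size near $t$ is

$$\|\mu\|_t=\sup\Big\{|\langle\mu,f\rangle| : f\in C_c^\infty(t-1,t+1),\ \max_{0\le j\le n}\|f^{(j)}\|_\infty\le1\Big\}.$$

A *bounded stream* is an $n$-stream, for some $n$, with $\sup_t\|\mu\|_t<\infty$. For differences of elements of $X_K$ we always take $n=2K$.

A *filter* is a finite sum $P=\sum_{f\in F}c_f\tau_f$. Its *taps* $f$ are arbitrary real numbers, and its frequency response is $\hat P(\omega)=\sum_f c_fe^{-i\omega f}$. Filters map bounded streams to bounded streams, and a product of nonzero filters is nonzero.

For $s\in\mathbb R$ and $T_0>0$, put

$$\Delta_{s,T_0}=\sum_{l\in\mathbb Z}e^{islT_0}\delta_{lT_0},\qquad Q_{s,T_0}=I-e^{isT_0}\tau_{T_0}.$$

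The zeros of $\hat Q_{s,T_0}$ form the *full progression* $s+(2\pi/T_0)\mathbb Z$. A stream annihilated by some $Q_{s,T_0}$ is called a *comb*. It has the form $\kappa*\Delta_{s,T_0}$ with $\kappa$ a finite stream, and Poisson's formula gives

$$\kappa*\Delta_{s,T_0}=\frac1{T_0}\sum_{\omega\in s+(2\pi/T_0)\mathbb Z}\hat\kappa(\omega)e^{i\omega t}. \tag{2}$$

**Lemma 1.** *Let $\mu_k$ be $n$-streams with $\limsup_k\|\mu_k\|_t\le C$ for every $t$. After passing to a subsequence, there are a locally finite set $Z$ and a bounded $n$-stream $\mu$ supported in $Z$ such that $\|\mu_k-\mu\|_t\to0$ for every $t$. Moreover, every compact set disjoint from $Z$ is disjoint from the support of $\mu_k$ for large $k$.*

*Proof.* Along a subsequence, the measures that count the weights converge vaguely. The limit is integer valued and has mass at most $n$ in each open unit interval. Let $Z$ be its support.

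Near a point $z\in Z$ of mass $J$, the stream $\mu_k$ has nodes $t_1,\dots,t_J$, repeated according to weight, that tend to $z$. By Newton's interpolation formula, this part of $\mu_k$ acts as

$$f\mapsto\sum_{j\le J}c_j\,f[t_1,\dots,t_j].$$

Here the brackets denote divided differences, and $c_j$ is the value of this part on $(t-t_1)\cdots(t-t_{j-1})$. Multiplying these polynomials by a fixed cutoff shows that the $c_j$ are bounded. By a diagonal argument we may assume that they converge at every $z$. Finally,

$$\Big|f[t_1,\dots,t_j]-\frac{f^{(j-1)}(z)}{(j-1)!}\Big|\le\|f^{(j)}\|_\infty\max_l|t_l-z| ,$$

which gives the stated convergence. □

### B. Sampling Kernels

A kernel $h$ is *admissible* if:

1. it is bounded, integrable and not almost everywhere zero;
2. it is $C^\infty$ outside a finite set $B$ of breakpoints;
3. $p_0(\partial)h=0$ for large $|t|$, for some nonzero polynomial $p_0$.

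Nothing is assumed about the derivatives at the breakpoints. The third condition holds for compactly supported kernels and for stable, strictly proper circuits. Together with the first, it makes $h$ and all its derivatives decay exponentially.

By an *exponential spline* we mean a function $H$ that is smooth and satisfies $p(\partial)H=0$ outside a locally finite set, for one nonzero polynomial $p$. No continuity is required at the knots, and $H=0$ is allowed.

**Definition 1.** An admissible kernel is of *Strang–Fix type* if, for some real $s$ and some $T_0>0$, the modulated periodization

$$H(t)=\sum_{l\in\mathbb Z}e^{islT_0}\,h(t-lT_0) \tag{3}$$

is an exponential spline.

The classical conditions $\hat h(2\pi l)=0$, $l\neq0$, give a constant $H$. The corresponding conditions for reproducing an undamped exponential give a multiple of $e^{ist}$. B-splines, E-splines and rational kernels are exponential splines themselves, so they too are of Strang–Fix type.

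## III. Streams with a Sparse Spectrum

The *spectrum* $S$ of a bounded stream is the support of its Fourier transform. We call it *sparse* if $\#(S\cap[-r,r])\le Cr$ for all $r\geq1$.

In this section $\mu\ne0$ is a bounded $n$-stream with sparse spectrum, $r\ge1$, and constants may depend on $\mu$. We show that $S$ contains long arithmetic progressions and that $\mu$ has an annihilating filter. These two facts together force periodicity.

### A. A Stationary Version of the Stream

If we convolve $\mu$ with a Schwartz function whose transform isolates one point $s\in S$, we obtain a polynomial times $e^{ist}$. The result is bounded, so the polynomial is constant. Hence $\hat\mu=2\pi\sum_{s\in S}b_s\delta_s$ with $b_s\ne0$.

Fix an even, nonnegative $\psi\in C_c^\infty(-1,1)$ of integral one. Then $\hat\psi\ge\frac12$ on $[-1,1]$. The function $\mu*(\psi e^{is\cdot})$ is bounded by $C(1+|s|)^n$, and its Fourier–Bohr coefficient at $s$ is $b_s$. Therefore $|b_s|\le C(1+|s|)^n$, and the series $\mu=\sum_s b_se^{ist}$ converges absolutely against every Schwartz function.

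Let $G$ be the closure of $\{(e^{-isa})_{s\in S}:a\in\mathbb R\}$ in the product of unit circles. It is a compact metrizable group. Draw $\chi\in G$ from the Haar probability measure and set

$$\xi=\sum_{s\in S}b_s\chi_se^{ist}.$$

Each $\xi$ is a limit of translates of $\mu$, so it is an $n$-stream by Lemma 1. Its locations and coefficients are Borel functions of $\chi$, and its law is invariant under translation. In particular, a given point is almost surely outside its support.

By orthogonality of characters, the $\chi_s$ are orthonormal. For the same reason, $\mathbb E[\chi_{s_1}\chi_{s_2}\bar\chi_{s_3}\bar\chi_{s_4}]$ is $1$ if $s_1+s_2=s_3+s_4$, and $0$ otherwise.

Let $m$ be the highest order of differentiation that occurs in $\xi$ with positive probability. From now on we discard the translation-invariant null event on which a higher order occurs. Let $a(t)$ be the coefficient of $\partial^m\delta_t$ in $\xi$, and put

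$$\Lambda=\{t:a(t)\ne0\}.$$

By stationarity, $\mathbb E\,\#(\Lambda\cap[0,1))>0$. For a filter $P$, the coefficient of $\partial^m\delta_t$ in $P\xi$ is $(Pa)(t)$.

We observe $\xi$ at resolution $1/r$ through

$$f_r=\xi*\psi(r\,\cdot)=\frac1r\sum_s b_s\chi_s\hat\psi(s/r)e^{ist}.$$

This function vanishes at distance more than $1/r$ from the support of $\xi$. Hence the subset of $[0,1]$ on which it is nonzero has measure at most $C/r$.

**Lemma 2.** *We have*

$$\sum_{|s|\le r}|b_s|\le Cr^{m+1},\qquad \|f_r\|_\infty\le Cr^m,\qquad |b_s\hat\psi(s/r)|\le Cr^m. \tag{4}$$

*For every filter $P$ and for $w=2,4$,*

$$\lim_{r\to\infty}r^{1-wm}\,\mathbb E|Pf_r(0)|^w=\|\psi^{(m)}\|_w^w\ \mathbb E\sum_{t\in[0,1)}|Pa(t)|^w<\infty. \tag{5}$$

*Proof.* Put $q=2n+1$ and

$$A(r)=\sum_{|s|\le r}|b_s|^2,\qquad \Theta(r)=\sup_{\rho\ge r}A(\rho)(r/\rho)^q<\infty.$$

Sparsity and the Cauchy–Schwarz inequality give

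$$\sum_{|s|\le2^jr}|b_s|\le C\,2^{j(q+1)/2}\big(r\,\Theta(r)\big)^{1/2},\qquad j\ge0.$$

Since $\hat\psi$ decays rapidly, it follows that $\|f_r\|_\infty^2\le C\,\Theta(r)/r$.

Given $\varepsilon>0$, choose $M$ so that all coefficients of $\xi$ in $(-1,2)$ have modulus at most $M$ with probability at least $1-\varepsilon$. On that event, $|f_r|\le CMr^m$ on $[0,1]$. Consequently

$$A(r)\le4r^2\,\mathbb E\int_0^1|f_r|^2\le CM^2r^{2m+1}+C\varepsilon\,\Theta(r),$$

with $C$ independent of $\varepsilon$. Apply this at $\rho\ge r$, multiply by $(r/\rho)^q$ and take the supremum. Since $q\ge2m+1$ and $\Theta(\rho)(r/\rho)^q\le\Theta(r)$, the same bound holds with $\Theta(r)$ on the left.

Choosing $C\varepsilon\le\frac12$ gives $\Theta(r)\le Cr^{2m+1}$, and the first two bounds in (4) follow. The third follows from

$$r^{-1}|b_s\hat\psi(s/r)|=\big|\mathbb E[f_r(0)\bar\chi_s]\big|\le\mathbb E\int_0^1|f_r|\le Cr^{m-1}.$$

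Finally, $r^{1-wm}\int_0^1|Pf_r|^w$ is bounded uniformly in $r$ and $\chi$. For large $r$ the contributions of different locations have disjoint supports, so this quantity converges almost surely to $\|\psi^{(m)}\|_w^w\sum_{t\in[0,1)}|Pa(t)|^w$. Bounded convergence gives (5). □

### B. Long Progressions in the Spectrum

We use the following standard consequence of the theorems of Balog–Szemerédi, Freiman and Szemerédi [3], [15]:

*For every $c>0$ and every $k$, each sufficiently large finite set $A\subset\mathbb R$ with at least $c|A|^3$ solutions of $s_1+s_2=s_3+s_4$ contains a nonconstant $k$-term arithmetic progression.*

**Lemma 3.** *The spectrum $S$ contains arbitrarily long arithmetic progressions.*

*Proof.* By (5), $\mathbb E|f_r(0)|^4\ge c\,r^{4m-1}$ for large $r$. Let $g_r$ be the part of $f_r$ with frequencies $|s|>Mr$. By (4) and the decay of $\hat\psi$, we have $\|g_r\|_\infty\le Cr^m/M$. Also $\mathbb E|g_r(0)|^2\le\mathbb E|f_r(0)|^2\le Cr^{2m-1}$. Hence $\mathbb E|g_r(0)|^4\le Cr^{4m-1}/M^2$, and for a large fixed $M$,

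$$\mathbb E|f_r(0)-g_r(0)|^4\ge c'r^{4m-1}.$$

By (4), every Fourier coefficient of $f_r$ has modulus at most $Cr^{m-1}$. Expanding the fourth power shows that $s_1+s_2=s_3+s_4$ has at least $c''r^3$ solutions in $S\cap[-Mr,Mr]$. This set has at most $CMr$ points, and the number of solutions forces its size to tend to infinity. The quoted result applies. □

### C. Existence of an Annihilating Filter

We first show that fixed distances recur in $\Lambda$. To view the stream from one of its own points, define the finite Palm measure

$$\nu(W)=\mathbb E\,\#\{\lambda\in\Lambda\cap[0,1):\tau_{-\lambda}\xi\in W\}.$$

Under $\nu$ we have $0\in\Lambda$. The number of points of $\Lambda$ in a bounded interval is uniformly bounded, so only countably many $t$ satisfy $\nu(t\in\Lambda)>0$. Let $\Gamma$ be the countable group that they generate.

**Lemma 4.** *The set $\Lambda\cap\Gamma$ is infinite $\nu$-almost everywhere.*

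*Proof.* Suppose not. Then there are a finite set $Y\ni0$, a number $z\ne0$ and an event of positive $\nu$-measure on which $\Lambda\cap\Gamma=Y$ and $|a(0)-z|<|z|/2$.

Fix $g\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and take $R\ge1$ with $Y\subset[-R,R]$. Pass to a subevent $W$ of positive measure on which all coefficients in $[-2R,2R]$ are uniformly bounded. Let $\mathbb E_W$ denote the normalized $\nu$-average over $W$, and put

$$\Phi(u)=\mathbb E_W\big\langle\xi,\,g(t/R)e^{-iut}\big\rangle,\qquad I_R=\liminf_{r\to\infty}\frac1r\int_r^{2r}\Big|\frac{\Phi(u)}{u^m}\Big|^{1/2}du.$$

We estimate $I_R$ in two ways.

*In time.* As $u\to\infty$, we have $\Phi(u)/(iu)^m=\hat\rho(u)+o(1)$, where $\rho$ is the finite measure $\mathbb E_W\sum_t a(t)g(t/R)\delta_t$. Its mass at a point $t$ is $g(t/R)\,\mathbb E_Wa(t)$. This vanishes outside $\Gamma$ by the definition of $\Gamma$, and on $\Gamma\setminus Y$ by the choice of $W$.

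By Wiener's lemma, the transform of the continuous part of $\rho$ has mean square zero. What remains is an exponential sum $v(u)$ with at most $|Y|$ terms. Its coefficient vector has Euclidean norm $\sigma\ge|z|/2$. The mean of $|v|^2$ is $\sigma^2$, and $|v|\le|Y|^{1/2}\sigma$. Since $|v|^{1/2}\ge|v|^2/\|v\|_\infty^{3/2}$, we obtain

$$I_R\ge|Y|^{-3/4}(|z|/2)^{1/2}.$$

*In frequency.* We have $|\Phi(u)|\le\sum_s|b_s|\,R\,|\hat g(R(u-s))|$. The square root is subadditive, and the terms with $|s|>4r$ are negligible by the decay of $\hat g$. Hence, as $r\to\infty$,

$$\int_r^{2r}|\Phi|^{1/2}\le R^{-1/2}\Big(\int|\hat g|^{1/2}\Big)\sum_{|s|\le4r}|b_s|^{1/2}+o(1)\le CR^{-1/2}r^{1+m/2}+o(1).$$

The last step uses sparsity, (4) and the Cauchy–Schwarz inequality. Thus $I_R\le CR^{-1/2}$, with $C$ independent of $R$ and $W$. For large $R$ the two estimates contradict each other. □

Lemma 4 implies that suitable translates of $\Lambda$ overlap heavily. We turn this into a linear dependence by a dimension count, in the spirit of the proof of the uncertainty principle by Amrein and Berthier [1].

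**Lemma 5.** *There is a nonzero filter $P$ with $P\mu=0$.*

*Proof.* For a finite set $F\subset\Gamma$, let $N_F(u)=\#\{\lambda\in\Lambda:u-\lambda\in F\}$. Each point $u\in\Lambda+F$ has $N_F(u)$ representations as $\lambda+f$. Stationarity therefore gives

$$\mathbb E\,\#\big((\Lambda+F)\cap[0,1)\big)=\int\sum_{f\in F}\frac1{N_F(f)}\,d\nu .$$

Let $F$ run through a Følner sequence of the abelian group $\Gamma$, so that $|(F+t)\setminus F|/|F|\to0$ for each $t\in\Gamma$. If $\Lambda\cap\Gamma$ contains $J$ points, then $N_F(f)\ge J$ for all but $o(|F|)$ elements $f\in F$. Lemma 4 and dominated convergence yield

$$\mathbb E\,\#\big((\Lambda+F)\cap[0,1)\big)=o(|F|). \tag{6}$$

Next, consider the Hermitian form $\|P\|^2=\mathbb E\sum_{t\in[0,1)}|Pa(t)|^2$ on filters. The Cauchy–Schwarz inequality, applied to the Fourier series, gives

$$\big\|P\xi*(\psi*\psi)(r\,\cdot)\big\|_\infty^2\le\Big(\sum_{s\in S}|\hat\psi(s/r)|^2\Big)\,\mathbb E|Pf_r(0)|^2\le Cr\,\mathbb E|Pf_r(0)|^2.$$

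Evaluate the function on the left at $t+u/r$ and divide by $r^m$. The result tends to $Pa(t)\,(\psi*\psi)^{(m)}(u)$. Choosing $u$ where the last factor is nonzero and using (5), we find

$$|Pa(t)|^2\le C_0\|P\|^2\qquad\text{for all }t\text{ and all }P, \tag{7}$$

with a deterministic constant $C_0$.

Suppose that the form is positive definite on the filters with taps in $F$, and let $P_1,\dots,P_{|F|}$ be an orthonormal basis. By (7), $\sum_j|P_ja(t)|^2\le C_0$. This sum vanishes outside $\Lambda+F$. Summing over $t\in[0,1)$ and taking expectations gives

$$|F|\le C_0\,\mathbb E\,\#\big((\Lambda+F)\cap[0,1)\big),$$

which contradicts (6) far enough along the Følner sequence.

Thus $\|P\|=0$ for some $P\ne0$. If $m=0$, then $P\xi=0$ almost surely, and so $P\mu=0$. If $m>0$ and $P\mu\neq0$, then $P\mu$ is again a bounded stream with sparse spectrum. Its stationary version is $P\xi$, which has a smaller value of $m$. Induction on $m$ completes the proof. □

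### D. Reduction to Combs

We now combine Lemmas 3 and 5 in three steps.

*1. The spectrum lies in finitely many progressions.* Let $P$ be the filter of Lemma 5, with $k$ nonzero terms. Call a nonempty subsum of $\hat P$ *periodic* if the differences of its taps are integer multiples of one number. The real zeros of a periodic subsum form finitely many full progressions. Let $\mathcal A$ be the union of these progressions over all periodic subsums.

Suppose that $\hat P$ vanishes at $s,s+u,\dots,s+(k-1)u$, with $u>0$. Group the taps $f$ according to the value of $e^{-iuf}$. A Vandermonde system shows that the subsum of each group vanishes at $s$. These subsums are periodic, so $s\in\mathcal A$.

Let $Q$ be the product of the filters $Q_{s,T_0}$ of the progressions in $\mathcal A$. The spectrum of $Q\mu$ consists of zeros of $\hat P$ outside $\mathcal A$, so it contains no $k$-term progression. Lemma 3 now forces $Q\mu=0$.

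*2. The stream is a sum of combs.* Subdivide $\mathcal A$ into progressions, any two of which either have incommensurable steps, or have the same step and are disjoint. Let $Q_1,\dots,Q_J$ be their filters. We show by induction on $J$ that a bounded stream annihilated by $Q_1\cdots Q_J$ is a sum of streams annihilated by the individual $Q_j$.

By induction, $Q_1\mu=\sum_{j\ge2}\eta_j$ with $Q_j\eta_j=0$. If the $j$th step equals the first, then $Q_1$ acts on $\eta_j$ as a nonzero scalar. Subtracting a multiple of $\eta_j$ from $\mu$, we may assume that such an $\eta_j$ is zero. The support of $Q_1\mu$ then meets each coset of $T_1\mathbb Z$ in finitely many points, where $T_1$ is the delay in $Q_1$.

Put $U=I-Q_1$. Since $U^l\mu-U^{l+1}\mu=U^lQ_1\mu$, the coefficients of $U^l\mu$ at each fixed point are eventually constant. Their limits define a stream $\eta$ with the same bound on the weights as $\mu$, and $Q_1\eta=0$. The stream $Q_2\cdots Q_J\mu$ is fixed by $U$, so it equals $Q_2\cdots Q_J\eta$. The induction hypothesis now applies to $\mu-\eta$.

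*3. A full progression can be isolated.* Apply the factors of $Q$ to the original $\mu$ one at a time. The last nonzero stream obtained is a comb $\kappa*\Delta_{s,T_0}$. Its coefficients $\hat\kappa(s+2\pi l/T_0)$ in (2) form a nonzero linear recurrence sequence in $l$.

By the Skolem–Mahler–Lech theorem [10], the zeros of such a sequence form a finite set together with finitely many residue classes. Hence some residue class, modulo a suitable $M$, contains no zero. Let $s'$ be a frequency in that class and put $T'=T_0/M$. The filter $M^{-1}\sum_{l=0}^{M-1}e^{is'lT'}\tau_{lT'}$ retains exactly this class.

We have proved the following result.

**Theorem 1.** *A bounded stream $\mu$ whose spectrum has $O(r)$ points in $[-r,r]$ is a finite sum of combs. If $\mu\ne0$, some filter maps it to a comb $\kappa*\Delta_{s,T_0}$ such that $\hat\kappa$ has no zero on $s+(2\pi/T_0)\mathbb Z$.*

## IV. Reconstruction of Infinite Streams Using a Fixed Kernel

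Let $h$ be admissible. We first identify the kernels through which a stream can pass unnoticed in continuous time. We then return to the samples.

### A. Silent Streams

Write $h=h_c+h_\infty$, where $h_c$ has compact support and $h_\infty$ is smooth with exponentially decaying derivatives. For a bounded stream $\mu$, the output

$$(h*\mu)(t)=\sum_\lambda \big(p_\lambda(\partial)h_c\big)(t-\lambda)+(h_\infty*\mu)(t)$$

is a smooth function outside $\operatorname{supp}\mu+B$. We call $\mu$ *silent* if this function vanishes outside a locally finite set.

To handle the breakpoints, consider germs of smooth functions on a punctured neighborhood of $0$, modulo those that extend smoothly across $0$. They form a module over the principal ideal domain $\mathbb C[\partial]$. Let $J_b$ be the class of $h(b+\cdot)$, and let $\mathcal M$ be the submodule generated by the $J_b$, $b\in B$. If $\mu$ is silent, the singularities of the output cancel:

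$$\sum_{\lambda+b=t}p_\lambda(\partial)J_b=0\qquad\text{for every }t. \tag{8}$$

**Lemma 6.** *If $\mu$ is bounded and silent, then either $h$ is an exponential spline, or $E*\mu=0$ for some nonzero compactly supported distribution $E$.*

*Proof.* Suppose first that $\mathcal M$ is not a torsion module. Being finitely generated, it has a nonzero homomorphism $\theta$ to $\mathbb C[\partial]$. Put $q_b=\theta(J_b)$ and $E=\sum_bq_b(\partial)\delta_b\neq0$. Applying $\theta$ to (8) gives $E*\mu=0$.

Otherwise, some nonzero multiple $p$ of $p_0$ annihilates every $J_b$. The function $p(\partial)h$, computed outside $B$, then extends to a function $E\in C_c^\infty$. The smooth function $E*\mu$ vanishes outside a locally finite set, and hence everywhere. If $E=0$, then $h$ is an exponential spline. □

**Lemma 7.** *If there is a nonzero bounded silent stream $\mu$, then $h$ is of Strang–Fix type.*

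*Proof.* An admissible exponential spline is of Strang–Fix type, so we may assume that $E*\mu=0$ as in Lemma 6. The spectrum of $\mu$ lies in the zero set of $\hat E$, which is a nonzero entire function of exponential type. By Jensen's formula the spectrum is sparse.

Filters preserve silence. By Theorem 1 we may therefore take $\mu=\kappa*\Delta_{s,T_0}$, where $\hat\kappa$ has no zero on $s+(2\pi/T_0)\mathbb Z$. By Fourier series, convolution with $\kappa$ is then injective on the distributions annihilated by $Q_{s,T_0}$.

Let $H$ be given by (3). Then $Q_{s,T_0}H=0$, and $\kappa*H$ vanishes outside a locally finite set. The singular germs of $H$ belong to $\mathcal M$. Given a homomorphism $\theta:\mathcal M\to\mathbb C[\partial]$, build a stream $E'$ from these germs as in Lemma 6. It satisfies $Q_{s,T_0}E'=0$ and $\kappa*E'=0$, so $E'=0$.

Since $\theta$ was arbitrary, all germs of $H$ lie in the torsion submodule of $\mathcal M$. Hence $p(\partial)H$ extends to a smooth function $H_1$ for some $p\ne0$. Again $Q_{s,T_0}H_1=0$ and $\kappa*H_1=0$, so $H_1=0$. Thus $H$ is an exponential spline. □

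### B. From Continuous Time to Samples

**Lemma 8.** *Suppose that no nonzero bounded $2K$-stream is silent. Then there is $L\ge1$ such that, for all $T\le1/L$, all $x,x'\in X_K$ with samples $y_l,y'_l$, and all $t$,*

$$\|x-x'\|_t\le L\,\sup_{l\in\mathbb Z}\ e^{-|lT-t|/L}\,|y_l-y_l'|. \tag{9}$$

*Proof.* Suppose that for each integer $L=k$ the inequality fails, for a period $T_k\le1/k$, a difference $d_k$ and a time $t_k$. The supremum over $u$ of $e^{-|u-t_k|/k}\|d_k\|_u$ is positive and finite. Choose $u_k$ at which at least half of it is attained, and put $\mu_k=\tau_{-u_k}d_k/\|d_k\|_{u_k}$. The triangle inequality gives

$$\|\mu_k\|_0=1,\qquad \|\mu_k\|_t\le2e^{|t|/k}\quad\text{for all }t,$$

and

$$|(h*\mu_k)(t)|\le\frac2k\,e^{|t|/k}\quad\text{for }t\in T_k\mathbb Z-u_k.$$

Lemma 1 provides a set $Z$ and a bounded limit $2K$-stream $\mu$ with $\|\mu\|_0=1$.

Fix $t\notin Z+B$, and take points $v_k\in T_k\mathbb Z-u_k$ that tend to $t$. For large $k$, the supports of $\mu_k$ and $\mu$ avoid a fixed neighborhood of $t-B$. We may therefore make $h$ smooth near $B$ without changing $(h*\mu_k)(v_k)$ or $(h*\mu)(t)$.

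For large $k$, the exponential decay of the derivatives of $h$ dominates $e^{|t|/k}$. A partition of unity and dominated convergence then give $(h*\mu_k)(v_k)\to(h*\mu)(t)$. Hence $(h*\mu)(t)=0$. Thus $\mu$ is silent, which is a contradiction. □

### C. Kernels of Strang–Fix Type

Conversely, suppose that the function $H$ in (3) satisfies $p(\partial)H=0$ outside $B+T_0\mathbb Z$, with $\deg p=N$. Let $T=T_0/M$ for any positive integer $M$. Choose an open interval $V$, shorter than $T_0$, that avoids the locally finite set $T\mathbb Z-B$.

On $V$, all the functions $t\mapsto H(lT-t)$ lie in the $N$-dimensional solution space of $p(-\partial)f=0$. Given $N+1$ points of $V$, some nonzero combination $\kappa$ of Diracs at these points annihilates that space. All samples of $\kappa*\Delta_{s,T_0}$ then vanish.

This stream is nonzero and belongs to $X_{K_0}$ with $K_0=(N+1)\lceil1/T_0\rceil$, independently of $M$. If $h$ is real, its real or imaginary part gives a real counterexample.

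Together with Lemmas 7 and 8, this establishes our main result.

**Theorem 2.** *For an admissible kernel $h$, the following are equivalent.*

1. *The kernel is not of Strang–Fix type.*
2. *For every $K$ there is $T_K>0$ such that, for all $T\le T_K$, distinct streams in $X_K$ have distinct samples (1).*
3. *For every $K$ there is $L$ such that (9) holds on $X_K$ for all $T\le1/L$.*

*If $h$ is of Strang–Fix type with period $T_0$, there is a single $K_0$ for which uniqueness in $X_{K_0}$ fails at every sampling period $T_0/M$, $M=1,2,\dots$*

*Example 1.* Let $f\ne0$ be real analytic on $\mathbb R$ and be the Fourier transform of an integrable function. The Gaussian, the sinc, a product of two sincs and the Lorentzian all qualify. Let $h$ equal $f$ on a bounded interval of positive length, and zero elsewhere.

On a suitable small interval, any periodization (3) equals a nontrivial finite combination $Pf$ of shifts of $f$. If the periodization were an exponential spline, then by analyticity $Pf$ would be an exponential polynomial on the whole line. Since $Pf$ tends to zero at both ends of the line, it would vanish. This is impossible, because $\hat P$ has only isolated zeros.

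Hence $h$ is not of Strang–Fix type. However short the truncation interval, and however large $K$, a fast enough clock determines every stream in $X_K$ exactly.

## V. Finite Streams and Kernels with Rational Fourier Transform

A kernel of Strang–Fix type can still handle a limited number of Diracs. We now find this number in two cases.

Define the *order* $N$ of an admissible kernel as the least degree of a nonzero polynomial $p$ with $p(\partial)h=0$ outside $B$. Put $N=\infty$ if there is no such polynomial. For a causal, stable circuit with a strictly proper rational transfer function, $N$ is the number of poles, counted with multiplicity after cancellations.

**Theorem 3.** *Let $h$ be admissible and of order $N$.*

1. *If $N<2K$, then for every $T$ there are two distinct signals, each with at most $K$ Diracs, all in $[0,1]$, that have the same samples.*
2. *If $N\ge2K$, then for all sufficiently small $T$ there are no two such signals.*
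3. *If $h$ is the response of a causal, stable, strictly proper circuit and $N\ge2K$, then there is $L$ such that (9) holds on the whole of $X_K$ for all $T\le1/L$.*

*Proof.* For the first claim, take an interval in $(0,1)$ that avoids $T\mathbb Z-B$. As in Section IV-C, it carries a nonzero combination of $N+1\le2K$ Diracs with zero samples. Write this combination as a difference of two signals with at most $K$ Diracs each.

For the other claims we need an observation. Suppose that $N<\infty$, and let $p$ generate the annihilator of the torsion module $\mathcal M$. Then $p(\partial)h$ extends to a smooth exponential spline, that is, to an exponential polynomial on the whole line. It is integrable, so it is zero. Thus $\deg p\ge N$.

For a circuit we have $B=\{0\}$, and (8) says that $p$ divides every $p_\lambda$. Each location of a silent stream then has weight at least $N+1>2K$. Lemma 8 gives the third claim.

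Suppose that the second claim fails along a sequence $T_k\to0$. Normalize the differences by $\|d_k\|_{1/2}=1$. As in Lemma 8, a subsequence converges to a finite, nonzero, silent $2K$-stream $\mu$. Two nonzero compactly supported distributions have a nonzero convolution, so Lemma 6 gives $N<\infty$.

By the structure theorem for modules over $\mathbb C[\partial]$, there is a surjection $\mathcal M\to\mathbb C[\partial]/(p)$. Let $q_b$ represent the image of $J_b$. The $q_b$ do not all vanish at any root of $p$, and (8) gives

$$\sum_{\lambda+b=t}p_\lambda q_b\equiv0\pmod p\qquad\text{for every }t.$$

Let $\alpha$ be a root of $p$ of multiplicity $e$, and let $e'$ be the least order of vanishing of the $p_\lambda$ at $\alpha$. If $e'<e$, divide the congruence by $(\partial-\alpha)^{e'}$ and evaluate at $\alpha$. We obtain two nonzero finitely supported measures with zero convolution, which is impossible. Hence $p$ divides every $p_\lambda$. The weights again exceed $2K$, a contradiction. □

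*Example 2.* The poles of a fourth-order Butterworth filter are not in arithmetic progression, so this filter is outside the rational family of [5]. By Theorem 3, a fast enough clock determines every stream in $X_2$, while no clock determines every stream in $X_3$. The same is true of every stable, strictly proper circuit of order four, wherever its poles and zeros lie.

## VI. The Noisy Scenario

In practice only finitely many noisy samples are available. A stream in $X_K$ with amplitudes at most $A$ has samples bounded by $CA$, where $C$ depends only on $h$ and $K$. Splitting the supremum in (9) into near and distant samples gives the following statement.

**Corollary 1.** *Let $h$ be admissible and not of Strang–Fix type, or let it be a circuit as in the third part of Theorem 3. There are constants $L$ and $C$, depending only on $h$ and $K$, with the following property. Suppose that $T\le1/L$, that $x,x'\in X_K$ have amplitudes at most $A$, and that $|y_l-y_l'|\le\varepsilon$ whenever $|lT-t|\le R$. Then*

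$$\|x-x'\|_t\le L\varepsilon+CAe^{-R/L}.$$

Thus any stream of the class that fits the data on a window is accurate at the center of that window. The norm on the left controls all smoothly windowed moments of the signal. It does not control the separate amplitudes of colliding Diracs, which are ill-conditioned.

## VII. Conclusions

We have characterized the admissible kernels that sample bounded streams of Diracs of every finite local rate of innovation, at all sufficiently high sampling rates. They are exactly the kernels none of whose modulated periodizations is an exponential spline. Reproduction formulas are valuable because they lead to explicit algorithms. For a fixed device, however, they are not needed for exact recovery, and in the form of Definition 1 they are the only thing that can prevent it.

Our results concern uniqueness and stability. The threshold on $T$ comes from a compactness argument, and we do not provide a fast reconstruction algorithm. Explicit rates for particular kernels remain to be found.
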